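# THIN-PLATE SPLINE SMOOTHING AS WHITTAKER GRADUATION WITH DIFFERENCES OF BOUNDED LENGTH

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*—** Whittaker¹ graduated data by penalizing a sum of squares of differences. Schoenberg² replaced this sum by the integral of a squared derivative, obtained the smoothing spline, and left the comparison of the two methods open. We prove that the second method is a case of the first, provided the differences may be chosen to suit the sites. For every order $m$ and dimension $d$ with $2m>d$, and for every finite set of sites in $\mathbb R^d$, the energy of the interpolating spline is *exactly* a sum of squares of differences, each involving at most $k$ sites, where $k$ depends only on $m$ and $d$. The differences need not join neighboring sites, our value of $k$ is very large, and no algorithm is claimed. The results are stated in section 4 and proved in sections 5 to 8.

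**2. *Splines in Several Variables.*—** Fix positive integers $m,d$ with $2m>d$, and let $\pi_l$ denote the polynomials of degree at most $l$ on $\mathbb R^d$. Let $X=\{x_1,\dots,x_n\}$ be any set of distinct sites, and put

$$Jf=\int_{\mathbb R^d}|\nabla^mf|^2=\sum_{|a|=m}\frac{m!}{a!}\int_{\mathbb R^d}(\partial^af)^2. \tag{1}$$

The associated bilinear form is $J(f,g)$. We recall some classical facts.³ Functions with $Jf<\infty$ are continuous. Modulo $\pi_{m-1}$ they form a Hilbert space $\mathcal H$, in which $C_c^\infty$ is dense. For $y\in\mathbb R^n$ the minimum

$$J_X(y)=\min\{Jf:\ f(x_\nu)=y_\nu,\ \nu=1,\dots,n\} \tag{2}$$

is attained by a *thin-plate spline* of order $m$, and $J_X$ is a quadratic form. For $\epsilon>0$, a *smoothing spline* is a solution of

$$\epsilon Jf+\sum_\nu(f(x_\nu)-y_\nu)^2=\text{minimum}. \tag{3}$$

Its values $y^*$ on $X$ minimize $\epsilon J_X(y^*)+|y^*-y|^2$. For $d=1$ this is Schoenberg's method.

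Unless otherwise stated, the constants $c$, $C$ and those implied by $\lesssim$ depend only on $m$ and $d$.

**3. *Whittaker's Method and Earlier Comparisons.*—** A *combination* is a functional $\alpha(f)=\sum\alpha_\nu f(x_\nu)$. Its *length* is the number of nonzero $\alpha_\nu$. A combination which annihilates $\pi_{m-1}$ is a *difference*. Given differences $\xi_l$, Whittaker's problem is

$$\epsilon\sum_l\xi_l(y^*)^2+\sum_\nu(y_\nu^*-y_\nu)^2=\text{minimum}. \tag{4}$$

In the original method $d=1$ and the $\xi_l$ are the consecutive $m$th divided differences. Schoenberg wrote $J_X$ as a quadratic form in these, whose matrix is the inverse of a B-spline Gram matrix and is in general full. By de Boor's stability theorem,⁴ this form lies within constant factors of a weighted sum of squares of the same differences.

In several variables there are no consecutive differences. For the $L^p$ norm of second derivatives in the plane, $p>2$, Israel asked whether the least norm of an interpolant can be computed up to constant factors from $O(n)$ functionals of bounded length. Shvartsman showed that length six suffices, and further planar formulas of this kind have appeared recently.⁵ For all orders and $p>d$, Fefferman, Israel and Luli⁶ obtained an equivalence whose functionals also use long auxiliary sums. For quasi-uniform sites and Dirichlet boundary conditions, Schäfer, Katzfuss and Owhadi⁷ approximated the energy to accuracy $\eta$ by squares of combinations of length $O(\log^d(n/\eta))$. These results give equivalences or approximations. We ask for an identity.

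PROBLEM 1. *Is there a number $k=k(m,d)$ such that, for every $X$, the form $J_X$ is a sum of squares of differences of length at most $k$?*

In the language of matrices, the question is whether $J_X$ has bounded factor width.⁸

**4. *The Identity of the Two Methods.*—** The answer is affirmative.

THEOREM 1. *Let $2m>d$. There is an integer $k=k(m,d)$ with the following property. For every set $X$ of $n$ sites in $\mathbb R^d$ there are at most $n(n+1)/2$ differences $\xi_l$, each of length at most $k$, such that*

$$J_X(y)=\sum_l\xi_l(y)^2\qquad(y\in\mathbb R^n). \tag{5}$$

*With these differences, problems* (3) *and* (4) *give the same graduated values for all data and all $\epsilon>0$.*

The order $n^2$ cannot be lowered. For $d=1$, $m=2$, $n\ge3$, the inverse of the tridiagonal Gram matrix has strictly alternating signs, so no entry of the matrix of $J_X$ vanishes. Hence (5) requires at least $n(n-1)/(k(k-1))$ terms. If a small error is allowed, $O(n)$ terms suffice, and their length does not depend on the error.

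THEOREM 2. *Let $m,d,k,X$ be as in Theorem* 1, *and let $0<\eta<1$. There are at most $\lceil9n/\eta^2\rceil$ differences $\xi_l$ of length at most $k$ such that*

$$(1-\eta)J_X(y)\le\sum_l\xi_l(y)^2\le(1+\eta)J_X(y). \tag{6}$$

*For every $\epsilon>0$, the graduated vectors given by* (3) *and* (4) *then differ by at most $\eta|y|$ in Euclidean norm.*

Applied to each coordinate, (5) gives a comparison principle with constant one. If $y,y'$ are vector-valued data and $|\xi(y)|\le|\xi(y')|$ for all differences of length at most $k$, then $J_X(y)\le J_X(y')$. This is a higher-order counterpart of the fact that contractions diminish the Dirichlet integral.

Exactness rests on a stability property of spline interpolation, which we now describe. Let $\psi_j$ be Meyer's real orthonormal wavelet basis⁹ of $L^2(\mathbb R^d)$. The functions $e_j=(-\Delta)^{-m/2}\psi_j$ form an orthonormal basis of $\mathcal H$. Each has a level $t_j\in\mathbb Z$ and a position $z_j\in2^{-t_j}\mathbb Z^d$, and

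$$e_j(x)=2^{-t_j(m-d/2)}e\big(2^{t_j}(x-z_j)\big), \tag{7}$$

where $e$ is one of $2^d-1$ Schwartz functions whose Fourier transforms vanish near the origin.

A difference $\xi$ is continuous on $\mathcal H$, so it is represented by the vector $\hat\xi=(\xi(e_j))\in\ell^2$. Let $S$ be the orthogonal projection of $\ell^2$ onto the space of these vectors. It carries the coefficients of a function to those of its spline interpolant on $X$. The *absolute norm* of a matrix $B$ is the norm on $\ell^2$ of $|B|=(|B_{ij}|)$.

THEOREM 3. *For $2m>d$ and every finite $X\subset\mathbb R^d$, the absolute norm of $S$ is at most a constant depending only on $m$ and $d$.*

One majorant will be used throughout. A dyadic cube $Q=z_Q+2^{-t_Q}[0,1)^d$ also has a level and a position. For two cubes or indices, with levels $t,t'$ and positions $z,z'$, put

$$\gamma=2^{-|t-t'|(1+d/2)}\big(1+2^{\min(t,t')}|z-z'|\big)^{-d-1}. \tag{8}$$

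By Schur's test the block between levels $t$ and $t'$ has norm $\lesssim2^{-|t-t'|}$. Thus $\gamma$ is bounded on $\ell^2$.

**5. *An Inequality on Trees.*—** Consider a finite rooted tree, and write $w\le v$ if $w$ is $v$ or a descendant of $v$. Let $\mathcal Z$ be a finite-dimensional vector space. Each node carries a Hilbert seminorm $D_v$ on $\mathcal Z$ and a linear map $p_v:\mathcal Z\to\mathbb R^q$. We use the maximum norm on $\mathbb R^q$ and put

$$E_v^2=\sum_{w\le v}D_w^2,\qquad N_v=|p_v|+D_v.$$

Each coordinate $a$ has a *degree* $|a|\in\{0,\dots,m\}$, and the coordinates are ordered by degree. Let $G=\operatorname{diag}(2^{m-d/2-|a|})$. A matrix $T$ is *graded* if $(T-G)_{ab}=0$ whenever $|b|\le|a|$.

LEMMA 1. *Let $K\ge1$. Suppose that, on $\mathcal Z$, for every node $v$ and every child $w$ of $v$,*

$$E_v^2\le KD_vN_v, \tag{9}$$

$$|p_w-T_wp_v|\le KD_v, \tag{10}$$

*where $T_w$ is graded and has norm at most $K$. Then, for arbitrary $Z_v\in\mathcal Z$,*

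$$\sum_w\Big(\sum_{v\ge w}D_w(Z_v)\Big)^2\le C(K,q,m,d)\sum_vN_v(Z_v)^2. \tag{11}$$

*Proof.*¹⁰ We use induction on $q$. Constants may now depend also on $K$ and $q$. Multiplying coordinate $a$ by $\Lambda^{|a|}$, with $\Lambda$ large, we may make $T_w-G$ as small as we please at the cost of increasing $K$.

A *piece* is a connected set $\Omega$ of nodes. Its *exits* are the children of its nodes which lie outside it. Let $\bar\Omega$ consist of $\Omega$ and its exits, and put $\bar D_w=D_w$ on $\Omega$ and $\bar D_w=E_w$ at the exits. Let $c(\Omega)$ be the least constant such that

$$F(w)=\sum_{v\in\Omega,\ v\ge w}\bar D_w(Z_v)\quad\text{always satisfies}\quad\sum_{\bar\Omega}F(w)^2\le c(\Omega)^2\sum_\Omega N_v(Z_v)^2.$$

For a single node, $c\le\sqrt K$ by (9). By Minkowski's inequality, the contribution of $\Omega$ to the nodes at and below an exit $u$ has $\ell^2$ norm at most $F(u)$. This gives three rules.

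(i) If a piece is a union of pieces, its constant is at most the sum of theirs.

(ii) If a piece is partitioned into pieces, at most $l$ of which meet any descending path, its constant is at most $l$ times the largest of theirs. Indeed, pieces of the same generation have no common descendants.

(iii) Suppose that the tree is partitioned into pieces, each satisfying $\sum_{\text{exits}}E_u^2\le\theta^2E_{\text{top}}^2$ with a fixed $\theta<1$. Then its constant is at most $1+(1-\theta)^{-1}$ times the largest of theirs. Indeed, the contribution of $\Omega$ to the pieces $j\ge1$ generations below it has norm at most $\theta^{j-1}\|F\|$, and for fixed $j$ these contributions have disjoint supports.

We also use a greedy subdivision. Suppose that nonnegative weights on a piece have sum at most $C$ along every descending path. Cutting from the top, we can partition it into single nodes and pieces with path sums at most $\delta$, so that a path meets at most $2C/\delta+2$ of them.

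*Step 1: a slowly varying element.* For $\varphi\in\mathcal Z$ put $\mu_v=D_v(\varphi)/N_v(\varphi)$, with $0/0=1$. By (9), $\mu_vE_v(\varphi)^2\le KD_v(\varphi)^2$. Hence, for pairwise incomparable nodes $u<v_0$ with $\sum_{v_0\ge v>u}\mu_v\ge L$,

$$L\sum_uE_u(\varphi)^2\le\sum_{v\le v_0}\mu_vE_v(\varphi)^2\le KE_{v_0}(\varphi)^2. \tag{12}$$

Fix $v_0$, and work modulo the null vectors of $E_{v_0}$. Choose an $E_{v_0}$-orthonormal basis $\varphi_i$ of the orthogonal complement of $\ker p_{v_0}$. It has at most $q$ elements. Let $\Omega_i$ be the piece of nodes $w\le v_0$ at which the weights of $\varphi_i$ satisfy $\sum_{v_0\ge v>w}\mu_v<2qK^2$. Let $\Omega$ be the union of $\{v_0\}$ and the $\Omega_i$.

On $\ker p_{v_0}$, (9) gives $E_{v_0}^2\le KD_{v_0}^2$. So there the exits of $\Omega$ carry at most the fraction $1-1/K$ of $E_{v_0}^2$. For each $\varphi_i$ they carry at most $1/(2qK)$, by (12). By Cauchy's inequality, $\Omega$ satisfies the condition in (iii) with $\theta^2=1-1/(2K)$.

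We perform this construction at the root and again at every exit. This settles the case $q=0$. For $q>0$, rules (i)–(iii) and the greedy subdivision reduce the problem to a piece on which some $\varphi$ has

$$\sum\mu_v\le\delta\quad\text{along every descending path}. \tag{13}$$

Here $\delta\le1/2$ is a small constant, fixed in Step 3. On such a piece $0<N_v(\varphi)\le2|p_v(\varphi)|$.

*Step 2: a fixed leading coordinate.* Let $a$ be a coordinate of $p(\varphi)$ of largest modulus at the top of the piece, and normalize its value there to $1$. Put $f_w=G_{aa}^{-t}p_w(\varphi)$, where $t$ is the depth of $w$ below the top. Let $h_w$ be the norm of the part of $f_w$ of degree greater than $|a|$.

Suppose that $|f_v|\le2$ and that $w$ is a child of $v$. Since $T_w-G$ is small, (10) gives

$$h_w\le\tfrac34h_v+C\mu_v,\qquad|f_{w,b}-f_{v,b}|\le\tfrac1{32}h_v+C\mu_v\quad(|b|=|a|). \tag{14}$$

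Follow a path until the first node at which $|f|>2$, that node included. For small $\delta$, (14) gives $\sum h_w\le8$ and $f_{w,a}\ge1/2$, and it bounds all coordinates of degree at least $|a|$ by $3/2$. At that first node, therefore, the largest coordinate has degree less than $|a|$. We start a new piece there. This happens at most $m$ times on a path. By (ii), we may assume that our piece $\Omega$ satisfies

$$\tfrac12\le f_{w,a}\le|f_w|\le2,\qquad\sum h_w\le8\ \text{ along every descending path}. \tag{15}$$

Let $p_w^*$ be the part of $p_w$ of degree at least $|a|$. For $Z\in\mathcal Z$ and $w\in\Omega$ put

$$s_w(Z)=\frac{|p_w^*(Z)|}{p_w(\varphi)_a},\qquad Z^w=Z-\frac{p_w(Z)_a}{p_w(\varphi)_a}\varphi.$$

At an exit, let $s_w$ and $Z^w$ be those of the parent. The recursions (14) hold also for $G_{aa}^{-t}p_w(Z)$, with $D_v(Z)/N_v(\varphi)$ in place of $\mu_v$. Summing them, we find for $v\in\Omega$ and $w\le v$ in $\bar\Omega$ that

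$$s_w(Z)\lesssim s_v(Z)+\sum_{v\ge u>w}\frac{D_u(Z)}{N_u(\varphi)}. \tag{16}$$

For numbers $b_u\ge0$, Cauchy's inequality, (13) and (9) give

$$\sum_{w\in\bar\Omega}\bar D_w(\varphi)^2\Big(\sum_{u\in\Omega,\ u\ge w}\frac{b_u}{N_u(\varphi)}\Big)^2\le\delta\sum_{u\in\Omega}\frac{b_u^2E_u(\varphi)^2}{\mu_uN_u(\varphi)^2}\le\delta K\sum_{u\in\Omega}b_u^2. \tag{17}$$

Nodes with $\mu_u=0$ have $E_u(\varphi)=0$ and are omitted from the middle sum.

*Step 3: removal of $\varphi$.* For $w\in\Omega$, let $p'_w(Z)\in\mathbb R^{q-1}$ be $p_w(Z^w)$ with its vanishing coordinate $a$ deleted, and put

$$D'_w(Z)^2=D_w(Z^w)^2+\mu_w^2\|p^*_w(Z^w)\|_2^2.$$

At an exit put $D'_w(Z)=E_w(Z^w)$. Define $E'$ on $\bar\Omega$ and $N'$ on $\Omega$ from these as before. They are unchanged when a multiple of $\varphi$ is added to $Z$. By (15),

$$N'_v\lesssim N_v\ \text{ on }\Omega,\qquad|D'_w(Z)-\bar D_w(Z)|\lesssim s_w(Z)\bar D_w(\varphi)\ \text{ on }\bar\Omega. \tag{18}$$

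The primed quantities satisfy (9), with a new constant. To see this at $v\in\Omega$ we may take $Z=Z^v$. Then (16)–(18) and (9) give

$$E'_v(Z)^2\lesssim E_v(Z)^2+s_v(Z)^2E_v(\varphi)^2\lesssim D_v(Z)N_v(Z)+\mu_v|p_v^*(Z)|^2\lesssim D'_v(Z)N'_v(Z).$$

We show in Step 4 that the primed constant of $\Omega$ is bounded. Granting this, let $F'$ be the primed analogue of $F$. By (16) and (18),

$$F(w)\le F'(w)+C\bar D_w(\varphi)\sum_{u\in\Omega,\ u\ge w}\frac{N_u(Z_u)+F(u)}{N_u(\varphi)}.$$

By (17), $\|F\|\le\|F'\|+C\sqrt\delta\,\big(\|(N_u(Z_u))\|+\|F\|\big)$, with $C$ independent of $\delta$. We fix $\delta$ so small that the last term can be absorbed. This bounds $c(\Omega)$.

*Step 4: restoration of the graded form.* If $w\in\Omega$ is a child of $v\in\Omega$, then

$$p_w(Z^w)=p_w(Z^v)-p_w(Z^v)_a\,f_w/f_{w,a}.$$

Apply (10) to $Z^v$. The off-diagonal entries of row $a$ of $T_w$ lie in columns of degree greater than $|a|$. It follows that

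$$|p'_w-(T'_w+H_w)p'_v|\lesssim D'_v,$$

where $T'_w$ is graded and bounded. The matrix $H_w$ comes from the part of $f_w$ of degree greater than $|a|$, so $\|H_w\|\lesssim h_w$.

We now use Frobenius norms, group the coordinates into blocks by degree, and write $G$ also for its restriction to $\mathbb R^{q-1}$. Rescale so that $\|T'_w-G\|\le\varepsilon$, a small constant. By (15), the greedy subdivision and (ii), we may pass to a piece on which the path sums of $\|H_w\|$ are at most a constant $\delta'$ much smaller than $\varepsilon$.

Starting from $Y=0$ at its top, define successively the block triangular factorizations

$$(T'_w+H_w)(I+Y_v)=(I+Y_w)R_w,$$

with $Y_w$ strictly lower and $R_w$ upper. While $\|Y_v\|\le\varepsilon$, the left side is $G+O(\varepsilon)$. So the factorization exists, and $R_w=G+O(\varepsilon)$. Comparison of the strictly lower parts gives

$$Y_w=GY_vG^{-1}+O\big(\varepsilon\|Y_v\|+\varepsilon\|Y_w\|+\|H_w\|\big).$$

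Since $\|GY_vG^{-1}\|\le\frac12\|Y_v\|$, we obtain $\|Y_w\|\le\frac34\|Y_v\|+C\|H_w\|$. Thus the construction continues, and the path sums of $\|Y_w\|$ are $O(\delta')$.

The block diagonal part of $R_w$ is $R_w^0=G+O(\|Y_v\|+\|Y_w\|+\|H_w\|)$. Put $\Theta=I$ at the top and $\Theta_w=R^0_wG^{-1}\Theta_v$. Then $\Theta_w=I+O(\delta')$. The maps $\Theta_w^{-1}(I+Y_w)^{-1}p'_w$ are comparable in norm to $p'_w$, and they satisfy (10) with the bounded graded matrices $\Theta_w^{-1}R_w\Theta_v$.

Finally, regard the exits of this piece as leaves with seminorm $E'$, and assign to each of them $G$ times the map at its parent. Conditions (9) and (10) are trivial at these leaves. The induction hypothesis for $q-1$ now applies. ∎

**6. *The Spline Projection.*—** We prove Theorem 3. Let $I_0=\{f\in H^m(\mathbb R^d):f=0\text{ on }X\}$. The form $J$ on $I_0$ is closed and densely defined in $L^2$. Let $\mathcal L$ be the associated nonnegative self-adjoint operator.

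*The hypotheses of Lemma 1.* For a dyadic cube $Q$ of side $r$, with concentric dilate $5Q$, put

$$\|f\|_Q^2=\sum_{i<m}r^{2(i-m)}\int_{5Q}|\nabla^if|^2.$$

Let $P_Qf$ be the best approximation to $f$ from $\pi_m$ in this norm, and let $o_Q(f)=\|f-P_Qf\|_Q$. We have Dorronsoro's inequality¹¹

$$\sum_Qo_Q(f)^2\lesssim Jf\qquad(f\in H^m). \tag{19}$$

Indeed, let $f_u$ be the part of $f$ with frequencies between $2^u$ and $2^{u+1}$. For $u\le t$ use the Poincaré bound $o_Q(f_u)\lesssim r\|\nabla^{m+1}f_u\|_{L^2(5Q)}$, and for $u>t$ use $o_Q(f_u)\le\|f_u\|_Q$. Both give $\sum_{t_Q=t}o_Q(f_u)^2\lesssim4^{-|t-u|}Jf_u$. Young's inequality then gives (19).

For $Z$ in the domain of $\mathcal L$ put

$$D_Q(Z)^2=o_Q(Z)^2+r^{2m}\int_{5Q}(\mathcal LZ)^2.$$

Let $p_Q(Z)$ be the coefficient vector of $P_QZ$ in the basis $r^{m-d/2}((x-z_Q)/r)^a$, $|a|\le m$. Its norm is comparable to $\|P_QZ\|_Q$. If $Q'$ is a child of $Q$, the change of basis is a bounded graded matrix. Moreover $5Q'\subset3Q$, and

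$$\|P_{Q'}Z-P_QZ\|_{Q'}\le\|Z-P_QZ\|_{Q'}\lesssim o_Q(Z).$$

This proves (10).

For (9), write $P=P_QZ$ and $R=Z-P$. Let $\zeta$ be a smooth cutoff at scale $r$, equal to $1$ on $3Q$ and supported in $5Q$. Then $\zeta^{2m}Z\in I_0$. Since $\nabla^mP$ is constant, it is orthogonal to $\nabla^m(\zeta^{2m}Z)$. Testing the equation for $Z$ against $\zeta^{2m}Z$ therefore gives

$$\int\nabla^mR\cdot\nabla^m(\zeta^{2m}R)=\int\zeta^{2m}Z\,\mathcal LZ-\int R\,(-\Delta)^m(\zeta^{2m}P).$$

The right side is $O(D_QN_Q)$. By Leibniz's rule the left side is $\|\zeta^m\nabla^mR\|_2^2+O(\|\zeta^m\nabla^mR\|_2D_Q)$. Hence $J(\zeta^mR)\lesssim D_QN_Q$.

For every proper descendant $Q'$ of $Q$ we have $o_{Q'}(Z)=o_{Q'}(\zeta^mR)$, so (19) bounds the sum of these squares. The terms containing $\mathcal LZ$ sum geometrically to $O(D_Q^2)$. This proves (9). By exhaustion, (11) holds on the set of all dyadic cubes.

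*A formula for the complementary projection.* For $z\in\mathbb R^d$ and $\rho>0$ define $g_{z,\rho}\in I_0$ by

$$J(g_{z,\rho},f)+\rho^{-2m}\int g_{z,\rho}f=f(z)\qquad(f\in I_0),$$

and put $Z_{z,\rho}=\rho^{d/2-3m}(\mathcal L+\rho^{-2m})^{-1}g_{z,\rho}$. For $f\in I_0$,

$$J(f,Z_{z,\rho})=\rho^{d/2-3m}\big[\mathcal L(\mathcal L+\rho^{-2m})^{-2}f\big](z).$$

Since $\lambda=3\int_0^\infty\lambda^2\tau^2(\lambda+\tau)^{-4}d\tau$, the spectral theorem gives

$$Jf=6m\iint J(f,Z_{z,\rho})^2\,\frac{dz\,d\rho}{\rho^{d+1}}\qquad(f\in I_0).$$

All the $Z_{z,\rho}$ lie in $I_0$. So the orthogonal projection $\Pi$ of $\mathcal H$ onto the closure of $I_0$ has the matrix

$$\Pi_{ij}=6m\iint J(Z_{z,\rho},e_i)\,J(Z_{z,\rho},e_j)\,\frac{dz\,d\rho}{\rho^{d+1}}. \tag{20}$$

The space $H^m$ is dense in $\mathcal H$ and $S$ has finite rank, so $H^m\cap\ker S$ is dense in $\ker S$. It consists of the functions in $H^m$ which agree on $X$ with an element of $\pi_{m-1}$. Hence $I-S-\Pi$ is an orthogonal projection of rank at most $\dim\pi_{m-1}$. Its absolute norm is at most its Hilbert–Schmidt norm, and so is bounded.

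By (20), it remains to show that the kernel $|J(Z_{z,\rho},e_j)|$ is bounded from $L^2(dz\,d\rho/\rho^{d+1})$ to $\ell^2$. The cells $Q\times(r/2,r]$ partition the half-space and have equal measure. By averaging, it suffices to choose an arbitrary point in each cell, call the corresponding function $Z_Q$, and bound the matrix $|J(Z_Q,e_j)|$ independently of the choice.

*Localization.* We use the usual exponential weights.¹² By scaling we may take $\rho=1$. If $\vartheta$ is bounded and its derivatives of orders $1,\dots,m$ are sufficiently small, Leibniz's rule gives

$$\|e^\vartheta f\|_{H^m}^2\lesssim J(f,e^{2\vartheta}f)+\int e^{2\vartheta}f^2.$$

Multiplication by $e^{2\vartheta}$ preserves $I_0$. Taking first $f=g_{z,1}$, with Sobolev's inequality, and then $f=Z_{z,1}$, we obtain

$$\|e^\vartheta Z_{z,1}\|_{H^m}\lesssim\|e^\vartheta g_{z,1}\|_{H^m}\lesssim e^{\vartheta(z)}.$$

Let $\vartheta$ increase to $c(1+|x-z|^2)^{1/2}$, and note that $\mathcal LZ_{z,1}=g_{z,1}-Z_{z,1}$. After rescaling, this shows that

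$$N_{Q+r\nu}(Z_Q)\lesssim e^{-c|\nu|}\qquad(\nu\in\mathbb Z^d). \tag{21}$$

*Conclusion.* We have $J(Z_Q,e_j)=\int Z_Q(-\Delta)^me_j$. If $t_j<t_Q$, then (7) and (21) bound its modulus by

$$C2^{-(t_Q-t_j)(m+d/2)}(1+2^{t_j}|z_j-z_Q|)^{-d-1}\lesssim\gamma(j,Q).$$

If $t_j\ge t_Q$, we use

$$|J(f,e_j)|\lesssim\sum_{t_{Q'}=t_j}\gamma(j,Q')\,o_{Q'}(f). \tag{22}$$

To verify (22), subtract from $f$ the polynomial $P_{Q_j}f$, where $Q_j$ is the cube of level $t_j$ at $z_j$. This does not change the integral. On a cube $l$ steps away, the remainder has norm at most $C(1+l)^m$ times the sum of the $o_{Q'}(f)$ along a shortest chain of adjacent cubes joining it to $Q_j$. The rapid decay in (7) absorbs the factor.

We are left with the matrix $D_{Q'}(Z_Q)$, $t_{Q'}\ge t_Q$. Split it according to the $\nu\in\mathbb Z^d$ for which $Q'\subset Q+r\nu$. For fixed $\nu$, apply Lemma 1 with an arbitrary multiple of $Z_Q$ placed at the node $Q+r\nu$. By (21), this part of the matrix has norm $\lesssim e^{-c|\nu|}$. Summation over $\nu$ proves Theorem 3. ∎

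**7. *Splitting a Difference into Short Ones.*—** Put $M=\dim\pi_m$, $L=2^M$ and $k_0=(M+1)2^L$. Let $A$ be the bounded symmetric matrix

$$A_{ij}=C\sum_Q\gamma(i,Q)\gamma(Q,j),$$

where $C$ is sufficiently large. We need a weighted finiteness principle. Its proof borrows Fefferman's ordering of sets of monomials, and the idea of a stable family of convex sets from Fefferman and Shvartsman.¹³

LEMMA 2. *Let $w_j\ge0$ be finitely supported, and let $f:X\to\mathbb R$. If*

$$|\xi(f)|\le\sum_jw_j|\xi(e_j)| \tag{23}$$

*for all differences of length at most $k_0$, then $|\xi(f)|\le\sum_j(Aw)_j|\xi(e_j)|$ for all differences.*

*Proof.* For a dyadic cube $Q$ of side $r$, let $B_Q$ be the tensor product cardinal B-spline of degree $m+1$ with support $\hat Q=z_Q+r[0,m+2]^d$. The $B_Q$ of one level sum to $1$. The two-scale relation between consecutive levels reads

$$B_Q=\sum_{Q'}a_{QQ'}B_{Q'},\qquad a_{QQ'}\ge0,\qquad\sum_Qa_{QQ'}=1. \tag{24}$$

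Call $Q$ a *predecessor* of $Q'$ if $a_{QQ'}>0$. In that case $\hat Q'\subset\hat Q$.

Number the multi-indices of degree at most $m$ as $a=1,\dots,M$, in order of degree. For a combination $\alpha$ supported in $\hat Q$ and a base point $x\in\hat Q$, define the moments and their maximum by

$$\alpha[a]=\alpha\big(((\cdot-x)/r)^a\big),\qquad|\alpha|_x=\max_a|\alpha[a]|.$$

Let $R_Qe_j$ be the Taylor polynomial of degree $m$ of $e_j$ at $z_Q$ if $t_j\le t_Q$, and zero otherwise. Fix $\delta>0$, and define the norm

$$\kappa_Q(\alpha)=\sum_jw_j|\alpha(e_j-R_Qe_j)|+\delta\sum_\nu|\alpha_\nu|.$$

Let $Q$ be a predecessor of $Q'$. Estimating $R_Qe_j-R_{Q'}e_j$ on $\hat Q'$ by Taylor's theorem and (7), we get

$$\kappa_Q(\alpha)\le\kappa_{Q'}(\alpha)+\omega_{Q'}|\alpha|_x,\qquad\omega_{Q'}=C2^{-t_{Q'}(m-d/2)}\sum_j\gamma(Q',j)w_j. \tag{25}$$

Here $\alpha$ is supported in $\hat Q'$, $x\in\hat Q'$, and the moments are taken at the scale of $Q'$.

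A *chain* in $Q$ consists of a base point $x\in\hat Q$, *pivots* $a_1<\dots<a_s$, and combinations $\alpha_1,\dots,\alpha_s$ supported in $\hat Q$, such that

$$\alpha_i[a_i]=|\alpha_i|_x=1,\qquad\alpha_i[a_h]=0\quad(h<i).$$

We also require that, for each $i$, the combinations $\alpha_1,\dots,\alpha_i$ together involve at most $2^{\lambda_i}$ sites, where $\lambda_i=\sum_{h\le i}2^{M-a_h}$. The *label* of the chain is $\lambda=\lambda_s<L$, and its *cost* is $\max_i\kappa_Q(\alpha_i)$. Initial segments of chains are chains.

Let $A_0\ge2^{m+3}$ be a large constant depending only on $m,d$. Starting from $C_1=1$, define successively, for $\lambda<L$,

$$K_\lambda=\frac2{C_\lambda}\Big(2+A_0\sum_{\mu<\lambda}K_\mu\Big),\qquad C_{\lambda+1}=\min\Big(\frac{C_\lambda}{A_0},\frac1{2A_0LK_\lambda}\Big).$$

Then

$$\tfrac12K_\lambda C_\lambda\ge C_\lambda+2A_0\sum_{\mu\ge\lambda}K_\mu C_{\mu+1}+A_0C_1\sum_{\mu<\lambda}K_\mu. \tag{26}$$

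Multiply all the $C_\lambda$ by one factor so that $C_L=M+1$. This preserves (26).

We say that $P\in\pi_m$ *fits $Q$ with slack* $\tau\ge0$ if every chain in $Q$, of label $\lambda$ and cost $\kappa$, satisfies

$$|\alpha_s(f-P)|\le C_\lambda(\kappa+\tau).$$

This is a convex condition on $P$. It has the following consequence. Take a chain of label $\lambda$ and cost $\kappa$, and a combination $\beta$ in $\hat Q$ whose moments vanish at its pivots. If together they involve at most $2^{\lambda+1}$ sites, then

$$|\beta(f-P)|\le C_{\lambda+1}\big(\kappa_Q(\beta)+|\beta|_x(\kappa+\tau)\big). \tag{27}$$

When $|\beta|_x=0$, the combination $\beta$ annihilates $\pi_m$, and (27) follows from (23). Otherwise let $\beta[b]$ be a moment of largest modulus. The $\alpha_i$ with $a_i<b$, followed by $\beta/\beta[b]$, form a chain. Its label exceeds $\lambda$, because $2^{M-b}>\sum_{a>b}2^{M-a}$. The condition for this chain gives (27).

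(a) *If $P$ fits a predecessor $Q$ of $Q'$ with slack $0$, then it fits $Q'$ with slack $\omega_{Q'}$.*

Take a chain in $Q'$ of label $\lambda$, and let $\kappa^*$ be its cost plus $\omega_{Q'}$. By (25), $\kappa_Q(\alpha_i)\le\kappa^*$. Keep the base point and pass to the scale of $Q$, which multiplies moment $a$ by $2^{-|a|}$. Put $\tilde\alpha_i=2^{|a_i|}\alpha_i$.

If all $|\tilde\alpha_i|_x=1$, these combinations form a chain in $Q$ with label $\lambda$ and cost at most $2^{|a_s|}\kappa^*$. Hence $|\alpha_s(f-P)|\le C_\lambda\kappa^*$.

Otherwise let $i$ be the first index with $|\tilde\alpha_i|_x>1$, and let $\tilde\alpha_i[b]$ be a moment of largest modulus. Then $|b|<|a_i|$, and $b$ is not a pivot. The $\tilde\alpha_h$ with $a_h<b$, followed by $\alpha'=\tilde\alpha_i/\tilde\alpha_i[b]$, form a chain in $Q$. Its label exceeds $\lambda$ and its cost is at most $2^m\kappa^*$. Write $\alpha_s=\alpha_s[b]\alpha'+\beta$. Here $|\alpha_s[b]|\le1$, $|\beta|_x\le2$, and the moments of $\beta$ vanish at the pivots of the new chain. The condition for that chain and (27) give

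$$|\alpha_s(f-P)|\le2^{m+3}C_{\lambda+1}\kappa^*\le C_\lambda\kappa^*.$$

(b) *If $P$ fits $Q$ with slack $\tau$, then some $P'$ with $\sup_{\hat Q}|P'-P|\lesssim\tau$ fits $Q$ with slack $0$.*

For each label $\mu$ which occurs in $Q$, choose a chain of least cost $\kappa_\mu$. This is possible by compactness, and $\kappa_\mu>0$. Sums below run over these labels.

Let $P_\mu$ be the polynomial in the span of the pivot monomials of this chain such that all its members annihilate $f-P-P_\mu$. The system defining $P_\mu$ is unitriangular, with entries of modulus at most $1$. So, if $A_0$ is large enough,

$$\sup_{\hat Q}|P_\mu|\le A_0C_1(\kappa_\mu+\tau),\qquad|\alpha(P_\mu)|\le A_0C_1(\kappa_\mu+\tau), \tag{28}$$

where $\alpha$ is any member of any chain in $Q$.

Take $0<h\le\tau$ with $h\sum K_\mu/\kappa_\mu\le1$, and put

$$\theta_\mu=\frac{K_\mu h}{\kappa_\mu+\tau},\qquad\tilde P=P+\sum_\mu\theta_\mu P_\mu.$$

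Then $\sup_{\hat Q}|\tilde P-P|\lesssim h$. We claim that $\tilde P$ fits $Q$ with slack $\tau-h$. Finitely many such steps prove (b).

Let $\alpha$ be the last member of a chain of label $\lambda$ and cost $\kappa$. For $\mu\ge\lambda$, subtract from $\alpha$ a linear combination of the members of the chosen chain of label $\mu$, so as to remove its moments at the pivots of that chain, taken at that chain's base point $x_\mu$. For $A_0$ large, the remainder $\beta$ satisfies $|\beta|_{x_\mu}\le A_0$ and $\kappa_Q(\beta)\le\kappa+A_0\kappa_\mu$. At most $2^\lambda+2^\mu\le2^{\mu+1}$ sites are involved. Since $\beta(P_\mu)=0$, (27) gives

$$|\alpha(f-P-P_\mu)|=|\beta(f-P)|\le C_{\mu+1}\big(\kappa+2A_0(\kappa_\mu+\tau)\big).$$

Now write

$$f-\tilde P=\Big(1-\sum_{\mu\ge\lambda}\theta_\mu\Big)(f-P)+\sum_{\mu\ge\lambda}\theta_\mu(f-P-P_\mu)-\sum_{\mu<\lambda}\theta_\mu P_\mu.$$

We have $C_{\mu+1}\le C_\lambda/2$ for $\mu\ge\lambda$, and $\theta_\lambda(\kappa+\tau)\ge K_\lambda h$. Together with (28), these give

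$$|\alpha(f-\tilde P)|\le C_\lambda(\kappa+\tau)-h\Big(\tfrac12K_\lambda C_\lambda-2A_0\sum_{\mu\ge\lambda}K_\mu C_{\mu+1}-A_0C_1\sum_{\mu<\lambda}K_\mu\Big).$$

The claim follows from (26).

(c) *Construction of an interpolant.* Choose a level $t_0$ smaller than all $t_j$ with $w_j\ne0$. At this level all the $\kappa_Q$ are given by one norm $\kappa$.

Among the combinations of length at most $2^L$ with $\kappa\le1$, choose $\alpha_1,\alpha_2,\dots$ whose restrictions to $\pi_{m-1}$ form a basis, of largest absolute determinant, for the span of all such restrictions. By Cramer's rule, any $\alpha$ of length at most $2^L$ agrees on $\pi_{m-1}$ with a sum $\sum c_i\alpha_i$ in which $|c_i|\le\kappa(\alpha)$. Choose $P_0\in\pi_{m-1}$ with $\alpha_i(P_0)=\alpha_i(f)$ for all $i$. Applying (23) to $\alpha-\sum c_i\alpha_i$, we find

$$|\alpha(f-P_0)|\le(M+1)\kappa(\alpha).$$

So $P^Q=P_0$ fits every cube $Q$ of level $t_0$ with slack $0$.

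Suppose that fitting polynomials $P^Q$ have been found at level $t$. By (a) and convexity, $\sum_Qa_{QQ'}P^Q$ fits $Q'$ with slack $\omega_{Q'}$. By (b), we may add to it a polynomial $W_{Q'}$, bounded by $C\omega_{Q'}$ on $\hat Q'$, so that the sum $P^{Q'}$ fits $Q'$ with slack $0$. If $\hat Q'$ misses $X$, we take $W_{Q'}=0$. By (24),

$$F_t:=\sum_{t_Q=t}B_QP^Q=P_0+\sum_{t_0<t_Q\le t}B_QW_Q.$$

The evaluation at a site, with that site as base point, is a chain. Its cost tends to $\delta$ as $t\to\infty$. Hence $\limsup_t|F_t-f|\le C_1\delta$ on $X$. Moreover,

$$|J(B_QW_Q,e_j)|=\Big|\int B_QW_Q\,(-\Delta)^me_j\Big|\lesssim\gamma(j,Q)\,2^{t_Q(m-d/2)}\omega_Q.$$

For $t_j\le t_Q$ this follows directly from (7). For $t_j>t_Q$, write $(-\Delta)^me$ as a sum of derivatives of order $m+1$ of Schwartz functions, and integrate by parts $m+1$ times.

By (25), it follows that $|J(F_t,e_j)|\le(Aw)_j$. Every difference satisfies $\xi(F_t)=\sum_j\xi(e_j)J(F_t,e_j)$. Letting $t\to\infty$ and then $\delta\to0$ proves the lemma. ∎

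Let $\Sigma$ be the compact set of differences $\alpha$ of length at most $k_0$ with $\|\hat\alpha\|_2=1$. We use Lemma 2 in its dual form.

LEMMA 3. *For every difference $\xi$ there is a finite positive measure $\sigma$ on $\Sigma$ such that*

$$\xi=\int\alpha\,d\sigma(\alpha),\qquad\int|\alpha(e_i)|\,d\sigma(\alpha)\le\sum_jA_{ij}|\xi(e_j)|\quad\text{for all }i. \tag{29}$$

*Proof.* Take a finite set $\mathcal I$ of indices so large that no nonzero difference annihilates all the $e_i$, $i\in\mathcal I$. Then $\sum_{\mathcal I}|\alpha(e_i)|$ has a positive lower bound on $\Sigma$. Consider the convex cone of pairs $(\int\alpha\,d\sigma,\ b)$ with $b_i\ge\int|\alpha(e_i)|\,d\sigma$ for $i\in\mathcal I$. It is closed, because $b$ bounds the mass of $\sigma$.

Suppose that the pair formed by $\xi$ and the right sides of (29) lay outside this cone. Separation would give $f$ and $w\ge0$, supported in $\mathcal I$, which satisfy (23) and for which $\xi(f)>\sum_j(Aw)_j|\xi(e_j)|$. This contradicts Lemma 2. So (29) can be satisfied for $i\in\mathcal I$. Now let $\mathcal I$ increase. The masses remain bounded, and a weak limit point satisfies (29) for all $i$. ∎

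**8. *Completion of the Proofs.*—** We use a standard remark twice. If a matrix $B$ with nonnegative entries has norm at most $b$, there is a strictly positive $v\in\ell^2$ with $Bv\le2bv$. One takes $v=\sum_{l\ge0}(2b)^{-l}B^lv_0$, with $v_0$ strictly positive.

*Proof of Theorem 1.* Let $u=u(y)\in\ell^2$ be the coefficient vector of the spline interpolating $y$. Then $J_X(y)=\|u\|^2$, and $\alpha(y)=\langle\hat\alpha,u\rangle$ for every difference $\alpha$. Each coordinate $u_j(y)$ is itself a difference, represented by the $j$th row of $S$.

Let $\sigma_j$ be the measure which Lemma 3 assigns to $u_j$, and put $R_{ji}=\int|\alpha(e_i)|\,d\sigma_j$. Then $0\le R\le|S|A$ entrywise. By Theorem 3, $\|R\|\le C$. Choose a strictly positive $v\in\ell^2$ with $R^TRv\le C_0v$, where $C_0=C_0(m,d)$. Put

$$v(\alpha)=\sum_iv_i|\alpha(e_i)|,\qquad b_j=(Rv)_j=\int v(\alpha)\,d\sigma_j.$$

Draw $\alpha$ from the probability measure $v(\alpha)\,d\sigma_j/b_j$, and set $U_j=b_j\alpha/v(\alpha)$. If $b_j=0$, set $U_j=0$. Thus $U_j$ is a random difference of length at most $k_0$, and $\mathbb EU_j(y)=u_j(y)$. For $g\in\ell^2$, Cauchy's inequality gives

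$$\sum_j\mathbb E\Big(\sum_i|U_j(e_i)g_i|\Big)^2\le\sum_jb_j\sum_iR_{ji}\frac{g_i^2}{v_i}\le C_0\|g\|^2.$$

Therefore the positive semidefinite matrix $\Gamma=\sum_j\mathbb E\,\hat U_j\hat U_j^T$ has absolute norm at most $C_0$. By the binomial series, the symmetric matrix $B=(I-\Gamma/(2C_0))^{1/2}$ has absolute norm at most $2$. Moreover,

$$J_X(y)=\|Bu\|^2+\frac1{2C_0}\sum_j\mathbb E\,U_j(y)^2. \tag{30}$$

We apply Maurey's sampling method¹⁴ to the first term of (30). The second term will absorb the sampling error exactly.

Choose a strictly positive $v'$ with $|B|v'\le4v'$, and put $p_{ij}=|B_{ij}|v'_j/(4v'_i)$. Then $\sum_jp_{ij}\le1$. Let $V_i$ be $B_{ij}/p_{ij}$ times an independent copy of $U_j$ with probability $p_{ij}$, and zero with the remaining probability. Then $\mathbb EV_i(y)=(Bu)_i$, and

$$\sum_i\mathbb E\,V_i(y)^2=\sum_j\beta_j\,\mathbb E\,U_j(y)^2,\qquad\beta_j=4\sum_i|B_{ij}|\frac{v'_i}{v'_j}\le16.$$

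Let $\bar V_i$ be the mean of $N$ independent copies of $V_i$. It has length at most $Nk_0$, and

$$\mathbb E\,\bar V_i(y)^2=\Big(1-\frac1N\Big)(Bu)_i^2+\frac1N\,\mathbb E\,V_i(y)^2.$$

Substitution in (30) gives the identity

$$J_X(y)=\frac N{N-1}\sum_i\mathbb E\,\bar V_i(y)^2+\sum_j\Big(\frac1{2C_0}-\frac{\beta_j}{N-1}\Big)\mathbb E\,U_j(y)^2. \tag{31}$$

Take $N=1+\lceil32C_0\rceil$ and $k=Nk_0$. All the coefficients in (31) are then nonnegative.

The squares of differences of length at most $k$, normalized to have trace one, form a compact set in a space of dimension $n(n+1)/2$. The convex cone which they generate is therefore closed, and by (31) it contains $J_X$. Carathéodory's theorem gives (5). The assertion about graduation follows from the remark after (3). ∎

*Proof of Theorem 2.* We use the following theorem of Batson, Spielman and Srivastava.¹⁵ Let $W$ be a finite sum of squares of linear forms on $\mathbb R^n$, and let $0<\theta<1$. Then the squares can be given nonnegative weights, at most $\lceil n/\theta^2\rceil$ of them nonzero, so that the weighted sum lies between $(1-\theta)^2W$ and $(1+\theta)^2W$. Applied to (5) with $\theta=\eta/3$, this gives (6).

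Identify quadratic forms with matrices, and let $\tilde J$ be the middle member of (6). Inversion reverses the order of positive definite matrices, so

$$\big(I+\epsilon(1+\eta)J_X\big)^{-1}\le(I+\epsilon\tilde J)^{-1}\le\big(I+\epsilon(1-\eta)J_X\big)^{-1}.$$

For $t\ge0$ we have $|(1+(1\pm\eta)t)^{-1}-(1+t)^{-1}|\le\eta$. Hence $\|(I+\epsilon\tilde J)^{-1}-(I+\epsilon J_X)^{-1}\|\le\eta$, which is the last assertion. ∎

The least admissible value of $k(m,d)$ is not determined by this argument, even for the thin plate $m=d=2$.

---

¹ Whittaker, E. T., *Proc. Edinburgh Math. Soc.*, **41**, 63–75 (1923).

² Schoenberg, I. J., "Spline functions and the problem of graduation," *Proc. Nat. Acad. Sci.*, **52**, 947–950 (1964), especially section 6.

³ Duchon, J., in *Constructive Theory of Functions of Several Variables*, Lecture Notes in Math., **571**, 85–100 (1977).

⁴ de Boor, C., "The quasi-interpolant as a tool in elementary polynomial spline theory," in *Approximation Theory* (Academic Press, 1973), 269–276. For later comparisons on the line, see Tibshirani, R. J., arXiv:2003.03886.

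⁵ Israel, A., *Ann. of Math.*, **178**, 183–230 (2013); Shvartsman, P., "Sobolev $L^2_p$-functions on closed subsets of $\mathbf R^2$," arXiv:1210.0590, Problem 1.5 and Theorem 1.6, where sparsification is also used; "Planar Sobolev Extension and Trace," arXiv:2612.16956.

⁶ Fefferman, C., A. Israel, and G. K. Luli, *J. Amer. Math. Soc.*, **27**, 69–145 (2014); see also arXiv:1206.1979.

⁷ Schäfer, F., M. Katzfuss, and H. Owhadi, "Sparse Cholesky factorization by Kullback–Leibler minimization," arXiv:2004.14455, Theorem 3.4.

⁸ Boman, E. G., D. Chen, O. Parekh, and S. Toledo, *Linear Algebra Appl.*, **405**, 239–248 (2005).

⁹ Meyer, Y., *Wavelets and Operators* (Cambridge University Press, 1992), chapter 3.

¹⁰ Stopping times governed by test solutions are familiar from Auscher, P., S. Hofmann, M. Lacey, A. McIntosh, and P. Tchamitchian, *Ann. of Math.*, **156**, 633–654 (2002). The change of coordinates in Step 4 adapts the method of Levinson, N., *Duke Math. J.*, **15**, 111–126 (1948).

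¹¹ Dorronsoro, J. R., *Proc. Amer. Math. Soc.*, **95**, 21–31 (1985).

¹² Davies, E. B., *J. Funct. Anal.*, **132**, 141–169 (1995).

¹³ Fefferman, C., *Ann. of Math.*, **161**, 509–577 (2005); Fefferman, C., and P. Shvartsman, *Geom. Funct. Anal.*, **28**, 1641–1705 (2018).

¹⁴ Pisier, G., "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981, exposé 5.

¹⁵ Batson, J., D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, **41**, 1704–1721 (2012).
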